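# Kernel-Smoothed Simple Recourse and Separable Convex Piecewise Polynomial Programs: Arithmetic Complexity of Order log log(1/ε)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating the demand in a simple recourse model with a piecewise polynomial kernel leads to separable convex piecewise polynomial recourse costs. We consider the minimization of any such function under linear constraints and finite bounds. We show that relative accuracy ε is reached after O(log log(1/ε)) arithmetic operations and linear programs built from the columns of the constraint matrix. The implied factor is polynomial in the dimension, the number of pieces and the degree. It does not depend on the data, and no strict convexity or nondegeneracy is assumed. For rational data, the linear programs cost a further factor polynomial in the encoding length of the matrix. The resulting dependence on ε is optimal for unit-cost arithmetic. We derive a similar bound for the distance to an optimal solution. Finally, determining the sign of a component of a unique optimal solution is shown to be polynomial-time Turing equivalent to the problem PosSLP.

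## 1 Introduction

Gröwe and Römisch [8] proposed to treat stochastic programs with simple recourse by inserting kernel estimates for the unknown marginal distributions. Discrete distributions give piecewise linear recourse costs (cf. [17]), whereas the three kernels in [8] give convex piecewise polynomials of degree 3, 4 and 6. This raises two questions:

(1) how many piecewise linear problems are needed to solve the smooth problem to accuracy ε, and

(2) whether exact questions about its solution, which is in general irrational, can be answered efficiently.

Both questions concern separable convex programming as a whole. For linear costs, Tardos [13] bounded the number of arithmetic operations in terms of the constraint matrix alone. For quadratic costs, such bounds are due to Végh [16] for network flows and to Cui, Li and Miao [6] for integer matrices. From degree 3 on, the count must depend on the accuracy. Building on Renegar [11], Hochbaum [9] gave a lower bound of order log log(U/ε), where U is the range of the variables. The scaling method of Hochbaum and Shanthikumar [10] needs a number of linear programs of order log(U/ε), and the standard bounds for ellipsoid and interior point methods are also logarithmic in 1/ε. Newton's method is faster near a regular solution, but the size of that neighbourhood depends on the data, and on t⁴ it converges only linearly. Renegar [11] attained the doubly logarithmic order for the zeros of a single univariate polynomial. To our knowledge, the exponential gap has remained open for programs with many variables and constraints, if the dependence on the dimension is to be polynomial.

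We close this gap for all separable convex piecewise polynomial programs with linear constraints and bounded variables. Section 2 describes the model, and Section 3 shows how linear programs localize its level sets. Section 4 contains the algorithm and the main result (Theorem 4.4). In Section 5 we approximate optimal solutions with a count independent of the cost coefficients, treat the applications in [8], and answer question (2) for rational data. Operations are counted at unit cost throughout.

The algorithm uses a Newton model for those variables whose costs are nearly quadratic on the current level set. For each remaining variable it guesses either the optimal value of the variable or its optimal price. The step factor is squared after a success and replaced by its square root after a failure. The main point is that, for a fixed step factor, each breakpoint and each zero of a second derivative can cause only a few failures.

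Several ingredients have predecessors. The treatment of clusters of zeros is in the spirit of [11]. Long weighted least squares steps go back to Vavasis and Ye [15], and coordinate ranges of level sets are used in [1]. For bounds by chords and tangents we refer to [5].

## 2 A separable model for simple recourse with kernel estimates

The program solved in [8] is

$$\min\Big\{g_0(x)+\sum_{r}\hat Q_r(\chi_r)\;:\;x\in C_0,\ Ax=\chi\Big\},\qquad \hat Q_r'(\chi)=-q_r^++(q_r^++q_r^-)\hat F_r(\chi). \tag{2.1}$$

Here $q_r^++q_r^-\ge0$, and $\hat F_r$ is a kernel estimate of the $r$-th marginal distribution function based on $n$ observations. In both applications of [8], $C_0$ is a polytope and $g_0$ is separable, convex and at most quadratic. For the triangular, Epanechnikov and biweight kernels, $\hat Q_r$ is convex and has $O(n)$ polynomial pieces of degree at most 3, 4 and 6, respectively.

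After adding slack variables, (2.1) is a special case of

$$\min\Big\{f(y):=\sum_{i=1}^m f_i(y_i)\;:\;y\in C\Big\},\qquad C:=\{y: By=b,\ l\le y\le u\}. \tag{2.2}$$

Our only assumptions are the following.

(A1) $C$ is nonempty, the bounds are finite, and $B$ has at most $m$ rows.

(A2) Each $f_i$ is continuous, convex and piecewise polynomial on $[l_i,u_i]$, of degree at most $d$, where $d\ge2$. The pieces, $N$ in total, are given by their end points and coefficients.

The end points of the pieces, including $l_i$ and $u_i$, are called *breakpoints*. We write

$$\varphi:=\min_C f,\qquad \Omega:=\max_C f-\varphi,\qquad \Lambda(\varepsilon):=\log_2\log_2(4/\varepsilon)\quad(0<\varepsilon\le1).$$

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. An algorithm may use finitely many rational constants, but no roots and no rounding.

A *B-program* is a problem of the form (2.2) with the same matrix $B$, arbitrary right-hand side and bounds, and convex piecewise *linear* costs. Solving it means finding an optimal solution and Lagrange multipliers. It is a linear program with bounded variables whose columns are copies of the columns of $B$.

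We use two classical inequalities (see [4]). Let $P$ be a polynomial of degree at most $d$ with $|P|\le H$ on an interval $I$ of length $r$. Markov's inequality states that

$$|P'|\le 2d^2H/r\quad\text{on } I. \tag{2.3}$$

Chebyshev's inequality states that, on every interval of length at most $\lambda r$ containing $I$,

$$|P|\le\gamma(\lambda)H,\qquad \gamma(\lambda):=T_d(2\lambda-1)\le(4\lambda)^d, \tag{2.4}$$

where $T_d$ is the Chebyshev polynomial. Note that $\gamma(1+d^{-2})\le\cosh 2<4$.

## 3 Localization of level sets

By solving $2m$ B-programs, we first replace each $[l_i,u_i]$ by the $i$-th projection of $C$. Variables with $l_i=u_i$ are constants and are disregarded in Sections 3 and 4.

For the analysis, fix an optimal solution $y^*$. The constraints are polyhedral, and each $f_i$ extends to a finite convex function on $\mathbb R$. Hence there is a vector $p^*$ in the row space of $B$ such that

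$$D_i(t):=f_i(t)-f_i(y_i^*)-p_i^*(t-y_i^*)\ge0\quad\text{on }[l_i,u_i],\qquad f(y)-\varphi=\sum_i D_i(y_i)\quad(y\in C).$$

For $g>0$ let $L(g):=\{y\in C:f(y)\le\varphi+g\}$. Let $R_i(g)>0$ be the length of its $i$-th projection, and put $S_i(g):=g/R_i(g)$. The function $R_i$ is nondecreasing and, by convexity of $f$, concave. Therefore $S_i$ is nondecreasing too.

For $0<g\le h$, we call $X=X_1\times\dots\times X_m$ a *$(g,h)$-box* if $L(g)\subseteq C\cap X\subseteq L(h)$ and each $X_i$ is the $i$-th projection of $C\cap X$. Then $0\le D_i\le h$ on $X_i$, and the length $r_i$ of $X_i$ satisfies

$$R_i(g)\le r_i\le\frac hg R_i(g),\qquad S_i(g)\le\frac h{r_i}\le\frac hg S_i(g). \tag{3.1}$$

A *certificate* on a box $X\subseteq[l,u]$ containing $y^*$ consists of a point $x\in C\cap X$, a vector $p$ in the row space of $B$, and numbers $\alpha_i$ such that

$$G_i(t):=f_i(t)-p_it-\alpha_i\ge0\quad\text{on }X_i .$$

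Its *gap* is $\sum_iG_i(x_i)$. Since $p^Ty$ is constant on $C$, a certificate with gap at most $g$ satisfies

$$f(y)-\varphi\le\sum_iG_i(y_i)\le f(y)-\varphi+g\qquad(y\in C\cap X). \tag{3.2}$$

In particular $x\in L(g)$, so the certificate stays valid on every smaller box containing $L(g)$.

**Lemma 3.1**

Let a $(g,h)$-box, a certificate on it with gap at most $g$, and $\lambda>1$ be given. Then a $(g,3m\gamma(\lambda)g)$-box inside the given one can be computed with $2m$ B-programs and $O\big(Nd+md\log(2h/g)/\log\lambda\big)$ operations.

**Proof**

By (3.2), $G_i\le2h$ on $X_i$, and $G_i(y_i)\le2g$ for $y\in L(g)$. We describe how to move the right end point $v$ of $X_i$. The left one is treated symmetrically.

If $G_i(v)\le3g$, we keep $v$. Otherwise, among $x_i$ and the breakpoints in $[x_i,v]$, let $t$ be the largest point with $G_i(t)\le2g$. Let $t_0$ be the next breakpoint or $v$, whichever comes first. Then $G_i(t_0)>2g$, and $G_i$ is a polynomial on $[t,t_0]$.

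Put $t_k:=t+(t_0-t)\lambda^{-k}$. Convexity gives $G_i(t_k)\le3g$ as soon as $\lambda^k\ge2h/g$. Let $k$ be the least index with $G_i(t_k)\le3g$. The new end point is $t_0$ if $k=0$, and $t_{k-1}$ otherwise. By (2.4), applied on $[t,t_k]$, the value of $G_i$ at this point lies in $(2g,3\gamma(\lambda)g]$.

By convexity, $G_i>2g$ on the discarded parts, so no point of $L(g)$ is lost. On the new interval we have $G_i\le3\gamma(\lambda)g$. In view of (3.2), it remains to replace the intervals by the projections of the feasible part of the new box. •

**Lemma 3.2**

Let $X\subseteq[l,u]$ be a box containing $y^*$. Let each $X_i$ be divided into cells by knots which include its end points and all breakpoints in $X_i$. Then two B-programs yield a certificate on $X$ with the following properties.

(a) If each $y_i^*$ is a knot or lies in a cell on which $D_i\le\eta$, the gap is at most $3md^2\eta$.

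(b) If $D_i\le h$ on each $X_i$, and the part of every piece in $X_i$ is divided into $144m^2d^4$ equal cells, the gap is at most $h/(24m)$.

**Proof**

Let $\overline f_i$ interpolate $f_i$ linearly between the knots. Let $\underline f_i$ be the maximum of the one-sided tangents of $f_i$ at the ends of all cells. Let $x$ minimize $\sum\overline f_i$ on $C\cap X$. Minimize also $\sum\underline f_i$ on $C\cap X$, with optimal value $\underline\varphi$, and let $p$ be the vector in the row space given by the multipliers. With $\alpha_i:=\min_{t\in X_i}(\underline f_i(t)-p_it)$ we obtain a certificate whose gap is $f(x)-\underline\varphi$.

(a) We have $f(x)\le\sum\overline f_i(y_i^*)\le\varphi+m\eta$. For the lower bound, note that

$$\underline f_i(t)-f_i(y_i^*)-p_i^*(t-y_i^*)$$

is the maximum of the corresponding tangents of $D_i$. If $y_i^*$ is a knot, this maximum is nonnegative on $X_i$. Otherwise consider the cell containing $y_i^*$. The tangent at its left end is nonincreasing, and the tangent at its right end is nondecreasing. By (2.3), both are at least $-2d^2\eta$ on the cell. Hence their maximum is at least $-2d^2\eta$ everywhere, and $\underline\varphi\ge\varphi-2md^2\eta$.

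(b) By (2.3) and $D_i(y_i^*)=0$, part (a) applies with $\eta=2d^2h/(144m^2d^4)$. •

Lemma 3.1 with $\lambda=1+d^{-2}$ produces a $(g,12mg)$-box, and Lemma 3.2(b) then produces a certificate with gap at most $g/2$. We call this combination a *halving step*. Used alone, it would need order $\log(1/\varepsilon)$ repetitions.

## 4 The algorithm and its convergence analysis

We begin by applying Lemma 3.2(b) to $[l,u]$. The gap is at most $\Omega$, so (3.2) shows that the computable number

$$\Delta:=\sum_i\max\{G_i(l_i),G_i(u_i)\}$$

satisfies $\Omega\le\Delta\le2m\Omega$. If $\Delta=0$, every feasible point is optimal. Otherwise we start with $g:=\Delta$ and the $(\Delta,\Delta)$-box $[l,u]$.

The algorithm maintains a number $g$, a box containing $L(g)$, a certificate with gap at most $g$, and a *level* $j\ge0$, initially $0$. The parameters of level $j$ are

$$\lambda:=(12md)^{2^j},\qquad \sigma:=\lambda^{2d},\qquad \beta:=\sigma^{10}.$$

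They are obtained by squaring and are stored. Each of the numbers $3m(4\lambda)^d$, $9md^2$, $8d^4$ and $d(2d^2)^d$ is at most $\sigma$. For a polynomial $P$, we denote by $\|P\|$ the sum of the moduli of its coefficients. A *trial* consists of four steps.

**Step 1 (localization).** Use Lemma 3.1 to obtain a $(g,h)$-box $X$ with $h:=\sigma g$. Stop if $h\le\varepsilon\Delta/(2m)$. Otherwise let $z_i$ be the midpoint and $r_i$ the length of $X_i$, and put $s_i:=h/r_i$.

**Step 2 (guesses).** If $X_i$ contains no breakpoint, consider the polynomial $P(t)=\sum_kP_kt^k$ which equals $r_i^2f_i''(z_i+r_it)$ for $|t|\le1/2$. There are three cases.

(I) $X_i$ contains no breakpoint and $\|P-P_0\|\le h/\beta$. No guess is made.

(II) $X_i$ contains no breakpoint and $\|P-P_0\|>h/\beta$. Let $k$ be the largest index with $|P_k|\ge2^{-d}\|P\|$. Guess the *position*
$$a_i:=z_i-r_i\frac{P_{k-1}}{kP_k}\qquad(a_i:=z_i\text{ if }k=0).$$

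(III) $X_i$ contains a breakpoint. Let $a_i$ be a breakpoint nearest to $z_i$. Let $r_i'$ and $\sigma'$ be the values of $r_i$ and $\sigma$ in the most recent trial that changed $g$. If $r_i'\ge\sigma'^3r_i$, or if this is the first trial, guess the *position* $a_i$. Otherwise guess the *price* $\pi_i$, defined as the one-sided derivative of $f_i$ at $a_i$ on the side facing $z_i$ (either side if $a_i=z_i$).

**Step 3 (least squares and new certificate).** By Gaussian elimination, compute the solution $\hat y$ of

$$\min\Big\{\sum_i\big[v_i(y_i-c_i)+\tfrac12w_i(y_i-c_i)^2\big]\;:\;By=b\Big\}. \tag{4.1}$$

The data of (4.1) and a *centre* $o_i$ are given in the following table, where $f_i'(z_i)$ is the right derivative.

| | $c_i$ | $v_i$ | $w_i$ | $o_i$ is the point of $X_i$ nearest to |
|---|---|---|---|---|
| no guess | $z_i$ | $f_i'(z_i)$ | $f_i''(z_i)+s_i/(\beta r_i)$ | $\hat y_i$ |
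| position | $a_i$ | $f_i'(z_i)$ | $\beta s_i/r_i$ | the projection of $z_i$ onto $[a_i-r_i/\beta,\,a_i+r_i/\beta]$ |
| price | $z_i$ | $\pi_i$ | $s_i/(\beta r_i)$ | $a_i$ |

Cut $X_i$ at $o_i$ and at all breakpoints. In each resulting interval $[t',t'']$, take the knots

$$t'+(t''-t')\lambda^{-k},\qquad t''-(t''-t')\lambda^{-k}\qquad(k=0,\dots,20d).$$

Compute the certificate of Lemma 3.2 for these knots.

**Step 4 (update).** If the new gap is at most $g/\sigma^7$, the trial *succeeds*. Adopt the new certificate, replace $g$ by $g/\sigma^7$, and raise the level by one.

Otherwise the trial *fails*, and the old certificate is kept. If $j>0$, lower the level by one. If $j=0$, perform $\lceil7\log_2\sigma\rceil$ halving steps and then divide the value of $g$ used in this trial by $\sigma^7$.

In the last case, the final halving step starts from a gap bound larger than the new $g$ and at most twice as large. It therefore leaves a $(g,24mg)$-box for the new $g$.

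We call a position *correct* if $|a_i-y_i^*|\le r_i/\beta$, and a price *correct* if $|\pi_i-p_i^*|\le s_i/\beta$.

**Lemma 4.1**

A trial in which all guesses are correct succeeds.

**Proof**

Since $D_i$ is convex and $0\le D_i\le h$ on $X_i$, its one-sided derivatives at $z_i$ have modulus at most $2s_i$. Put

$$e_i:=v_i+w_i(y_i^*-c_i)-p_i^*.$$

In case (I) we have $p_i^*=f_i'(y_i^*)$ and $0\le w_i-f_i''\le2s_i/(\beta r_i)$ on $X_i$. Integrating from $z_i$ to $y_i^*$ gives $|e_i|\le s_i/\beta$. A correct position gives $|e_i|\le3s_i$, and a correct price gives $|e_i|\le2s_i/\beta$. In each case $e_i^2/w_i\le9h/\beta$.

Both $p^*$ and the gradient of the objective of (4.1) at $\hat y$ are orthogonal to $\hat y-y^*\in\ker B$. Thus $\sum w_i(\hat y_i-y_i^*)^2=-\sum e_i(\hat y_i-y_i^*)$, and the Cauchy–Schwarz inequality yields

$$\sum_iw_i(\hat y_i-y_i^*)^2\le\sum_i\frac{e_i^2}{w_i}\le\eta:=\frac{9mh}\beta. \tag{4.2}$$

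Next we show that $D_i(o_i)\le\eta$ for all $i$.

- In case (I) this follows from (4.2) and $f_i''\le w_i$ on $X_i$.
- For a correct position, $o_i$ lies between $y_i^*$ and $z_i$, within $2r_i/\beta$ of $y_i^*$. Hence $D_i(o_i)\le4h/\beta$.
- For a correct price, $o_i$ lies between $y_i^*$ and $a_i$. Strictly between these two points, $|D_i'|\le|\pi_i-p_i^*|$ by convexity. Hence $D_i(o_i)\le h/\beta$.

Suppose that $y_i^*$ is not a knot, and let $[t',t'']$ be the interval of Step 3 containing it. By symmetry, assume $o_i\le t'$. Then $D_i\le\eta$ on $[t',y_i^*]$. Let $k\le20d$ be the largest index for which $t:=t'+(t''-t')\lambda^{-k}$ exceeds $y_i^*$.

If $k=20d$, then $\lambda^k=\beta$, and convexity gives $D_i(t)\le\eta+h/\beta\le2\eta$. Otherwise $t-t'\le\lambda(y_i^*-t')$, and (2.4) gives $D_i(t)\le(4\lambda)^d\eta$. In both cases $D_i\le(4\lambda)^d\eta$ on the cell containing $y_i^*$. By Lemma 3.2(a), the new gap is at most

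$$3m(4\lambda)^d\cdot9md^2\cdot\frac h\beta\le\frac{\sigma^3g}{\sigma^{10}}=\frac g{\sigma^7}.\qquad•$$

**Lemma 4.2**

In case (II), let $F$ be the polynomial which agrees with $f_i$ on $X_i$. If the position is not correct, then $F''$ has a complex zero $\zeta$ with

$$r_i/\beta^2\le|\zeta-y_i^*|\le\beta^2r_i. \tag{4.3}$$

**Proof**

Suppose that there is no such zero. Put $t^*:=(y_i^*-z_i)/r_i$, so that $|t^*|\le1/2$. Each zero $t_\nu$ of $P$ is either *near*, with $|t_\nu-t^*|<\beta^{-2}$, or *far*, with $|t_\nu|>\beta^2/2$. Write

$$P(t)=c\prod_{\text{near}}(t-t_\nu)\prod_{\text{far}}(1-t/t_\nu),$$

and let $k$ be the number of near zeros, counted with multiplicity.

The norm $\|\cdot\|$ is submultiplicative. All factors have norm at most 2, and they differ from $t-t^*$ and from $1$, respectively, by at most $2\beta^{-2}$ in norm. Replacing them one at a time gives

$$\|P/c-(t-t^*)^k\|\le d2^d\beta^{-2}\le\omega:=\frac1{\sigma\beta}. \tag{4.4}$$

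Two applications of (2.3) to $D_i$ show that

$$\max_{|t|\le1/2}|P(t)|\le4d^4h. \tag{4.5}$$

If $k=0$, then $|c|\le2|P_0|\le\sigma h$, and (4.4) gives $\|P-P_0\|\le h/\beta$. This is excluded in case (II), so $k\ge1$.

Since $1\le\|(t-t^*)^k\|\le(3/2)^d$, (4.4) shows that $k$ is the index chosen in Step 2. It also gives $|P_k/c-1|\le\omega$ and $|P_{k-1}/c+kt^*|\le\omega$. Therefore

$$\Big|\frac{P_{k-1}}{kP_k}+t^*\Big|\le\frac{\omega+k\omega/2}{k(1-\omega)}\le\frac1\beta ,$$

and the position is correct. •

**Proposition 4.3**

On each level, at most $O(N+md^2)$ trials fail during the whole run.

**Proof**

Fix a level, and with it $\sigma$ and $\beta$. We disregard the first trial of the run. By Step 4, $g$ changes between any two trials on this level. At such a trial, the most recent change led from some $g'$ to $g=g'/\sigma'^7$, where $\sigma'^2\ge\sigma$.

By Lemma 4.1, each failure can be charged to an incorrect guess. We count the three kinds of guesses separately.

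*Positions in case (III).* The rule in Step 2 and (3.1) give

$$R_i(g')\ge r_i'/\sigma'\ge\sigma'^2r_i\ge\sigma R_i(g).$$

As $R_i$ is monotone, $R_i(g)$ falls by a factor of at least $\sigma$ between successive trials on this level in which such a guess is made for $i$. If the guess is incorrect, then $r_i/\beta<|a_i-y_i^*|\le r_i$. For a fixed breakpoint $a_i$, this and (3.1) confine $R_i(g)$ to a fixed interval whose end points have ratio $\beta\sigma=\sigma^{11}$. Each breakpoint is therefore charged at most 12 times.

*Prices in case (III).* Here $R_i(g')\le r_i'<\sigma'^3r_i\le\sigma'^5R_i(g)$, and hence

$$S_i(g')\ge\sigma'^2S_i(g)\ge\sigma S_i(g).$$

Moreover, $|\pi_i-p_i^*|\le8d^2s_i\le\sigma s_i$. This follows from convexity if $|a_i-z_i|\le r_i/4$, and otherwise from (2.3) on the interval between $z_i$ and $a_i$. An incorrect price thus satisfies $s_i/\beta<|\pi_i-p_i^*|\le\sigma s_i$. For fixed $\pi_i$, this and (3.1) confine $S_i(g)$ to an interval with ratio $\sigma^{12}$. As $S_i$ is monotone, each one-sided derivative at a breakpoint is charged at most 13 times.

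*Positions in case (II).* The polynomial $F$ belongs to the piece containing $y_i^*$ in its interior, so it is the same in all such trials. Charge the failure to a zero $\zeta$ satisfying (4.3). Put

$$\rho:=|\zeta-y_i^*|,\qquad \mu:=\rho^2\max_{|t-y_i^*|\le\rho}|F''(t)|,\qquad M:=r_i^2\max_{X_i}|F''|=\max_{|t|\le1/2}|P(t)|.$$

The number $\mu$ does not depend on the trial. The intervals $[y_i^*-\rho,y_i^*+\rho]$ and $X_i$ both contain $y_i^*$, and their lengths agree up to a factor $2\beta^2$. By (2.4), $M$ and $\mu$ agree up to a factor $\sigma^{O(d)}$.

Iterating (2.3) gives $\|P\|\le d(2d^2)^dM\le\sigma M$. Together with (4.5) and the condition in (II), this yields $h/(\sigma\beta)\le M\le\sigma h$. Hence $g=h/\sigma$ agrees with $\mu$ up to a factor $\sigma^{O(d)}$. Since $g$ falls by a factor of at least $\sigma$ between trials on this level, $\zeta$ is charged $O(d)$ times.

There are at most $2N$ breakpoints and at most $md$ relevant zeros, which proves the assertion. •

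**Theorem 4.4**

Suppose (A1) and (A2), and let $0<\varepsilon\le1$. The algorithm computes a box $X$ containing all optimal solutions of (2.2), together with a point of $C\cap X$, such that

$$f(y)-\varphi\le\varepsilon\,\Omega\qquad\text{for all }y\in C\cap X.$$

It solves

$$O\Big(m\,(N+md^2)\,\big(\Lambda(\varepsilon)+d\log(md)\big)\Big)$$

B-programs, each with $O(Nm^2d^4)$ linear pieces, and performs at most $\mathrm{poly}(m,N,d)\,\Lambda(\varepsilon)$ further operations. These bounds do not depend on the numerical data.

**Proof**

At termination $h\le\varepsilon\Delta/(2m)\le\varepsilon\Omega$, so the output has the stated properties.

Write $\sigma_j$ for the value of $\sigma$ on level $j$. A trial on level $j\ge1$ is preceded at some time by a success on level $j-1$. In that trial, therefore,

$$h=\sigma_jg\le\frac{\sigma_j\Delta}{\sigma_{j-1}^7}=\frac{\Delta}{\sigma_{j-1}^5}\le\frac{\Delta}{2m}\,2^{-2^j}.$$

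So the level never exceeds $\lceil\Lambda(\varepsilon)\rceil$. By Proposition 4.3 there are $O((N+md^2)\Lambda(\varepsilon))$ failures. A success raises the level by one and a failure lowers it by at most one, so the number of successes obeys the same bound. In particular, the algorithm terminates.

Halving steps occur only after failures on level 0. Their total number is $O((N+md^2)\,d\log(md))$. Each trial and each halving step solves $2m+2$ B-programs.

Every trial starts from a $(g,\sigma^4g)$-box, so the search in Lemma 3.1 examines $O(d)$ points $t_k$ per end point. In a halving step the ratio $h/g$ is at most $\sigma_0$, and the search examines $O(d^3\log(md))$ points. All remaining work takes $\mathrm{poly}(m,N,d)$ operations per trial or halving step. •

## 5 Optimal solutions, lower bound and exact decisions

A small error in the objective says little about variables whose costs are very small compared with the others. We now approximate an optimal solution itself, again with a count that does not involve the costs.

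A *circuit* is a nonzero vector of $\ker B$ with minimal support. Let $\kappa\ge1$ be a known upper bound for the ratio of the moduli of any two nonzero entries of a circuit. If $B$ is integer, any bound $\kappa\ge1$ on the moduli of its subdeterminants will do. Put $U:=\max_i(u_i-l_i)$. The following lemma is a proximity argument of the kind used in [10].

**Lemma 5.1**

Let $By=b$, and let $p$ be in the row space of $B$. Suppose that each $y_i$ is within $\tau$ of a minimizer of $f_i(t)-p_it$ on $[l_i,u_i]$. Then (2.2) has an optimal solution $y^*$ with $\|y^*-y\|_\infty\le m\kappa\tau$.

**Proof**

Choose an optimal $y^*$ which minimizes $\|y^*-y\|_1$. The vector $y^*-y$ is a sum of at most $m$ circuits that conform to it in sign. If the assertion fails, one of them, say $\xi$, has an entry of modulus greater than $\kappa\tau$. All its nonzero entries then have modulus greater than $\tau$.

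For small $\theta>0$, passing from $y^*$ to $y^*-\theta\xi$ therefore moves each affected coordinate towards the given minimizer. The new point is feasible, and it is optimal because $p^T\xi=0$. It is also closer to $y$, which is a contradiction. •

**Theorem 5.2**

Suppose (A1) and (A2), and let $0<\varepsilon\le U$. A feasible point within maximum-norm distance $\varepsilon$ of an optimal solution of (2.2) can be computed with

$$\mathrm{poly}(m,N,d)\,\log_2\log_2(4\kappa U/\varepsilon)$$

operations and B-programs, each with $\mathrm{poly}(m,N,d)$ pieces.

**Proof**

Put $\tau:=\varepsilon/(4Nm\kappa)$ and $\varepsilon_1:=(\tau/(4U))^d/m$. We proceed in rounds, each of which lowers the number of pieces of positive length. We stop when the current objective is constant on the current feasible set, which is detected by $\Delta=0$.

In a round, apply Theorem 4.4 with accuracy $\varepsilon_1$ and restrict the problem to the resulting box $X$. This leaves the optimal set unchanged, and $D_i\le\varepsilon_1\Omega$ on every $X_i$. Before the restriction, some $D_i$ reached the value $\Omega/m$ on some piece $J$. If $J\cap X_i$ has length $r>0$, then (2.4) gives

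$$\Omega/m\le(4U/r)^d\varepsilon_1\Omega,$$

that is, $r\le\tau$. So either the number of pieces has already fallen, or some $f_i$ now has a piece $[c,c+r]$ with $0<r\le\tau$.

In the second case we cut this piece out. Writing $[l_i,u_i]$ for the current interval, define on $[l_i,u_i-r]$

$$\tilde f_i(t):=\begin{cases}f_i(t),&t\le c,\\ f_i(t+r)-f_i(c+r)+f_i(c),&t\ge c.\end{cases}$$

This function is convex. Take a feasible point $x$, and let $\tilde x$ arise from it by replacing $x_i$ with $\min\{x_i,u_i-r\}$. The new problem has the cost $\tilde f_i$ in place of $f_i$ and the right-hand side $B\tilde x$. It is feasible and has one piece fewer.

Let $\tilde y$ be any optimal solution of the new problem, with associated vector $p$ in the row space of $B$. The one-sided derivatives of $\tilde f_i$ at $t$ lie between the corresponding derivatives of $f_i$ at $t$ and at $t+r$. Hence $f_i(t)-p_it$ has a minimizer in $[\tilde y_i,\tilde y_i+r]$. Lemma 5.1 thus applies to $\tilde y+x-\tilde x$. It shows that $\tilde y$ is within $2m\kappa\tau$ of an optimal solution of the preceding problem.

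There are at most $N$ rounds. Any feasible point of the last problem is optimal for it, and so lies within $2Nm\kappa\tau=\varepsilon/2$ of an optimal solution of (2.2). One more B-program finds a point of $C$ within $\varepsilon/2$ of it. •

**Corollary 5.3**

Suppose (A1) and (A2), and let the data and $\varepsilon$ be rational. The following bounds include the work of solving all linear programs.

(a) Let $B$ be integer, with encoding length $\langle B\rangle$. The task of Theorem 4.4 takes $\mathrm{poly}(\langle B\rangle,m,N,d)\,\Lambda(\varepsilon)$ operations, and that of Theorem 5.2 takes $\mathrm{poly}(\langle B\rangle,m,N,d)\,\Lambda(\varepsilon/U)$ operations.

(b) Let each column of $B$ have at most two nonzero entries. The task of Theorem 4.4 takes $\mathrm{poly}(m,N,d)\,\Lambda(\varepsilon)$ operations.

**Proof**

By [13], a linear program with integer matrix, and likewise its dual, can be solved with a number of operations polynomial in the encoding length of the matrix. Hadamard's inequality supplies a bound $\kappa$ with $\log\kappa\le\mathrm{poly}(\langle B\rangle)$. This proves (a). In (b), the B-programs are minimum cost generalized flow problems. These and their duals are solvable in strongly polynomial time by [7]. •

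Part (b) covers the aircraft allocation problem of [8] with each of the three kernels, where the Epanechnikov kernel is rescaled to $[-1,1]$. It also covers the dispatch model when the operational constraints are bounds, one storage balance per pumped storage plant and period, and one linear fuel quota per thermal plant. Any strongly polynomial algorithm for general linear programming extends (b) to all matrices. Such an algorithm has been announced in [18], but we do not rely on it.

The following example, a variant of the lower bounds in [9] and [11], shows that the dependence on $\varepsilon$ in Corollary 5.3 is optimal already for (2.1).

**Example 5.4**

Take one demand with a single observation at 0, the triangular kernel with bandwidth 1, $q^+=1$, $q^-=3$, $g_0=0$ and $\chi\in[-1,0]$. Then $\hat Q'(\chi)=2(1+\chi)^2-1$. For either notion of accuracy, the output must satisfy $|2(1+\chi)^2-1|=O(\sqrt\varepsilon)$.

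After $k$ operations, any fixed algorithm returns $1+\chi=P(\varepsilon)/Q(\varepsilon)$, where $P$ and $Q$ are integer polynomials of norm at most $H=2^{2^{k+O(1)}}$. Let $e$ be the order of $Q$ at 0. Since $\sqrt2$ is irrational, $2P^2-Q^2$ has a nonzero term of degree at most $2e$. If $\varepsilon\le1/(6H^2)$, then

$$|2P(\varepsilon)^2-Q(\varepsilon)^2|\ge\varepsilon^{2e}/2,\qquad Q(\varepsilon)^2\le H^2\varepsilon^{2e},$$

so that $|2(1+\chi)^2-1|\ge1/(2H^2)$. Whether or not $\varepsilon\le1/(6H^2)$, it follows that $H^{-2}=O(\sqrt\varepsilon)$. Hence $k\ge\Lambda(\varepsilon)-O(1)$.

We turn to exact decisions. PosSLP is the problem of deciding whether a straight-line program with the operations $+,-,\times$, started from 1, produces a positive integer. Polynomial time with unit-cost rational arithmetic equals polynomial Turing time with an oracle for PosSLP [2]. Part (a) below extends Tiwari's theorem [14] on sums of square roots. Part (b) is analogous to a result of Tarasov and Vyalyi [12] for semidefinite programs.

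**Theorem 5.5**

Consider rational instances of (2.2) satisfying (A1) and (A2), with all $d+1$ coefficients of each piece listed.

(a) The optimal value can be compared exactly with a given rational number in polynomial time with an oracle for PosSLP. If the optimal solution is unique, the same holds for each of its components.

(b) Deciding whether a given component of the optimal solution is positive is PosSLP-hard, even for instances with $d=3$ and a unique optimal solution.

**Proof**

(a) Let $\ell$ be the length of the input, and let $\delta$ be the difference whose sign is sought. Through the Kuhn–Tucker conditions, $\delta$ is the only solution of an existential formula with $O(m)$ variables and $\mathrm{poly}(\ell)$ polynomials of degree at most $d$ and bit length $\mathrm{poly}(\ell)$. By quantifier elimination [3, Chapter 14], $\delta$ is a zero of a nonzero integer polynomial whose coefficients have bit length at most $2^{\mathrm{poly}(\ell)}$. Hence $\delta=0$ or $|\delta|\ge\delta_0:=2^{-2^{\mathrm{poly}(\ell)}}$.

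The number $\delta_0$ is obtained by repeated squaring, and $\Omega,U\le2^{\mathrm{poly}(\ell)}$. After clearing denominators in $B$, Corollary 5.3(a) approximates $\delta$ within $\delta_0/3$ in $\mathrm{poly}(\ell)$ operations. This determines its sign.

(b) Let a straight-line program compute $v$. Replacing $v$ by $2v-1$, we may assume $v\ne0$. By carrying a copy of the constant 1 along, we write the program in layers

$$v^0=1,\qquad v^t=Q_t(v^{t-1})\quad(t=1,\dots,T),\qquad v^T=v.$$

Each component of $Q_t$ is a sum of at most two signed products of two variables. We put $T'$ further scalar layers in front, with $Q_t(y):=y^2$ for $-T'<t\le0$. Introduce one variable per gate, $W$ in all, and minimize

$$E(y):=\tfrac12\|y\|_2^2-\frac\rho8\,y^{-T'}-\sum_{t>-T'}\langle y^t,Q_t(y^{t-1})\rangle\qquad\text{subject to }\|y\|_\infty\le\rho .$$

Here $y^t$ denotes the variables of layer $t$.

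Every cubic monomial is a rational combination of at most four cubes of linear forms. So the cubic part of $E$ equals $\sum_kc_k\ell_k(y)^3$, with $O(W)$ terms. Choose $\nu>0$ such that $\nu\sum_k\ell_k(y)^2\le\frac14\|y\|_2^2$. Then choose $0<\rho\le1/(8W)$ such that each $c_kt^3+\nu t^2$ is convex on the range of $\ell_k$. Both can be taken rational of polynomial length.

The form $\frac12\|y\|_2^2-\nu\sum_k\ell_k(y)^2$ is positive definite, and hence a positive combination of squares of rational linear forms. With new variables for all these linear forms, we obtain an instance of (2.2) with $d=3$ and a unique optimal solution $y$. From

$$0\ge E(y)\ge\tfrac14\|y\|_2^2-\tfrac\rho8\|y\|_2$$

we see that $y$ lies in the interior of the cube.

Let $|\cdot|$ denote the maximum norm. Stationarity gives

$$y^t=Q_t(y^{t-1})+e^t,\qquad |e^t|\le4W|y^t|\,|y^{t+1}|\le\tfrac12|y^t|,$$

where $e^T=0$, and $\rho/8$ replaces $Q_t(y^{t-1})$ in the first layer. Consequently $|y^t|\le4|y^{t-1}|^2$ for $t>-T'$, and the scalars $y^{-T'},\dots,y^0$ are positive. In particular, $\eta:=y^0$ satisfies $0<\eta\le2^{-2^{T'}}$, and $|y^t|\le\eta$ for $t\ge0$.

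For $t\ge0$ put $z^t:=y^t/\eta^{2^t}$. Then $z^0=1$, and $|z^t|$ and $|v^t|$ are at most $H:=4^{2^T}$. Moreover, $|z^t-Q_t(z^{t-1})|\le4WH\eta$ for $t\ge1$. Since $Q_t$ has Lipschitz constant $4H$ on the ball of radius $H$, we obtain

$$|z^T-v|\le WT(4H)^T\eta.$$

This is less than 1 for some $T'$ polynomial in the length of the program. The last variable $y^T$ then has the sign of $v$. •

**Remark 5.6**

Our bounds count arithmetic operations and do not limit the length of the intermediate numbers. No doubly logarithmic bound can hold for bit operations, since the output in Example 5.4 needs order $\log(1/\varepsilon)$ digits. By Theorem 5.5, the exact sign problem for unique solutions is solvable in polynomial Turing time if and only if PosSLP is. The constants in Section 4 were chosen to keep the proofs short, and the method has not been tested numerically.
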